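\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bo}{\mathbf{o}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Imputations as Surrogates:\\ The Exact Cost of Efficiency with Non-Monotone Missing Data}
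\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When variables are missing in patterns that are not nested, the semiparametrically efficient estimator involves the inverse of an operator, and prediction-powered methods usually settle for approximations. We determine how much efficiency can be obtained from a pretrained generative model that fills in missing variables. Let $p<1/2$ be the fraction of complete records and $B$ the number of model calls per record. The best relative efficiency that can be guaranteed across missingness designs is
\[
\tanh^2\Big(\frac{\alpha}{2}\log B\Big),\qquad \alpha=\frac4\pi\arcsin\sqrt p,
\]
up to powers of $\log B$ and $1/p$ inside the logarithm. It is attained by \emph{iterated prediction-powered inference}, which repeatedly masks and imputes each record and uses the results as surrogates. The method is valid whatever the quality of the model, and its guarantee does not depend on the dimension or the number of patterns. The matching lower bound covers all adaptive procedures. We also locate the boundary between easy and hard designs. If the patterns form two nested families, the efficiency loss is $O(1/B)$, and polynomially many calls in $1/p$ suffice. This includes a design left open by Ji, Lei and Zrnic. With three incomparable, equally frequent patterns, the $1/B$ rate fails below $p=1/4$, and any fixed level of efficiency costs $\exp\{\Theta(p^{-1/2})\}$ calls per record.
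\end{abstract}

\section{Introduction}

Many studies measure different variables on different subjects. A survey may split its questionnaire to shorten interviews \citep{raghunathan}. A hospital may hold scans for some patients, clinical notes for others, and a complete workup for only a few. If the sets of observed variables cannot be ordered by inclusion, the missingness is called non-monotone.

The efficiency bound for such data has been known since the work of Robins, Rotnitzky and Zhao \citep{rrz}. For nested patterns, the efficient estimator is built from one regression per pattern. For other patterns it is defined by an operator equation, which is widely regarded as difficult to solve in practice \citep{tsiatis,xu}. To our knowledge, it has not been shown whether this difficulty is intrinsic, or how large it is.

\subsection{Generative Models as Surrogates}

Prediction-powered inference (PPI) combines scarce measurements with the output of a pretrained model, without assuming that the model is correct \citep{ppi,ppipp}. Ji, Lei and Zrnic \citep{jlz} interpret this output as a surrogate outcome. They point out that a model is valuable when the covariates are text or images, which the analyst cannot model from the data at hand and can use only through the model's output. Their recalibrated estimator, RePPI, is efficient when there is one incomplete pattern. They also write down a class of estimators for a design in which both an outcome and a covariate can be missing, and leave its optimal member open.

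A generative model is the natural tool for several patterns, since it can complete any partial record. Suppose that the analyst can sample from such a model, and that the model is accurate, though not accurate enough to replace the data. Can the efficiency bound be reached, and with how many samples?

For one pattern the answer is simple. Averaging $B$ imputations approximates the required regression, and the efficiency loss is of order $1/B$. Rubin's formula for multiple imputation has the same order, and it is the source of the advice that a few imputations suffice \citep{rubin}. That formula concerns an imputation model fitted to the data. We show that a frozen model obeys a different law.

\subsection{An Arcsine Law for the Number of Imputations}

Let $\eff_B$ be the largest ratio of the efficiency bound to the mean squared error that can be guaranteed with $B$ calls per record; Section~\ref{sec:budget} gives the definition. Consider $L\ge3$ incomparable patterns of equal frequency, and let $p<\frac{L-2}{2L-2}$ be the fraction of complete records. Our main result is
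\begin{equation}\label{eq:headline}
\eff_B=\tanh^2\Big(\frac\alpha2\Big\{\log B+O\Big(\log\frac{\log (2B)}{p}\Big)\Big\}\Big),
\qquad
\alpha=\frac4\pi\arcsin\sqrt{\frac{L-1}{L-2}\,p}.
\end{equation}
The limit $L\to\infty$ gives the worst case over all designs. Together with our other results, this yields three conclusions.
\begin{itemize}
\item \textbf{The efficiency loss has an exact exponent.} For fixed $p$, the loss is $B^{-\alpha+o(1)}$. In the worst case, $\alpha\approx0.41$ when $10\%$ of the records are complete, and $\alpha\approx0.13$ when $1\%$ are. In the second case, halving the loss asymptotically takes about $230$ times as many calls.
\item \textbf{Scarce complete records make efficiency exponentially expensive.} As $p\to0$, a fixed level of efficiency requires $\exp\{\Theta(p^{-1/2})\}$ calls, and \eqref{eq:headline} identifies the constant in the exponent.
\item \textbf{The difficulty begins at three incomparable patterns.} Designs without three such patterns always have loss $O(1/B)$. For incomparable patterns with arbitrary frequencies $p_S$, the $1/B$ rate holds if $\sum_S p_S/(p+2p_S)<1$ and fails if this sum exceeds one.
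\end{itemize}

\section{A Review of Non-Monotone Missing Data and PPI}

\subsection{The Efficiency Bound}

A complete record is $Z=(Z_1,\dots,Z_d)\sim P$, with coordinates in standard Borel spaces. Let $\mathcal S$ be a family of nonempty proper subsets of $\{1,\dots,d\}$, called \emph{patterns}. We observe $n$ independent records. Of these, $n_0$ are complete, and for each $S\in\mathcal S$ there are $n_S$ records that show only $Z_S$. We assume that $n_0/n\to p\in(0,1)$ and $n_S/n\to p_S>0$, and we put $r=p/(1-p)$.

The patterns and their frequencies form the \emph{design}. It is \emph{balanced} if all $p_S$ are equal. A \emph{chain} is a family of nested patterns. An \emph{antichain} is a family in which no pattern contains another.

We first consider the target $\theta(P)=\E f(Z)$, where $f$ is a known real function with $0<\Var f(Z)<\infty$. On $L^2(P)$ define
\[
\Pi_Sh=\E[h(Z)\mid Z_S],\qquad K=\sum_{S\in\mathcal S}\frac{p_S}{1-p}\Pi_S,\qquad M=pI+(1-p)K.
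\]
Then $0\preceq K\preceq I$ and $pI\preceq M\preceq I$. The efficiency bound \citep{rrz,berrett} is
\begin{equation}\label{eq:V}
V(P)=\ip{f-\theta}{M^{-1}(f-\theta)}
=\min_{c,(g_S)}\Big\{\frac1p\Big\|f-c-\sum_Sp_Sg_S\Big\|^2+\sum_Sp_S\|g_S\|^2\Big\},
\end{equation}
where $c$ is a constant and $g_S$ is a function of $Z_S$. For the second equality, fix $c$. The first-order conditions hold at $g_S=\Pi_SM^{-1}(f-c)$, where the value is $\ip{f-c}{M^{-1}(f-c)}=V(P)+(\theta-c)^2$. Note that $V(P)\ge\Var f(Z)$.

\subsection{Connection to Prediction-Powered Inference}

For a target $\theta^\star=\argmin_\theta\E\ell_\theta(Z)$, the estimators of \citep{jlz} use one \emph{imputed loss} $g^{(S)}_\theta(Z_S)$ per pattern. They minimize
\[
\hat\E_0\ell_\theta-\sum_{S\in\mathcal S}\big(\hat\E_0g_\theta^{(S)}-\hat\E_Sg_\theta^{(S)}\big),
\]
where $\hat\E_0$ and $\hat\E_S$ average over the complete records and over pattern $S$. By \eqref{eq:V}, the optimal choice satisfies
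\begin{equation}\label{eq:optg}
\nabla g^{(S)}_{\theta^\star}=p_S\,\Pi_SM^{-1}\nabla\ell_{\theta^\star}.
\end{equation}
The problem is therefore to evaluate $M^{-1}$. Earlier work falls into three groups.
\begin{itemize}
\item With one pattern, $\Pi_SM^{-1}=\Pi_S$, so a single regression suffices. This is the case treated by RePPI; see also \citep{leekim,vdl}.
\item For general patterns, \citep{rrz} invert $M$ by successive approximation. Bickel, Ritov and Wellner \citep{brw} treat two known marginals. Berrett \citep{berrett} characterizes the minimax risk through a generalized ANOVA decomposition and attains it by iterated nonparametric regression. Risebrow and Berrett \citep{risebrow} study linear regression with blockwise missing covariates. These approaches require structure that can be computed or learned from the sample.
\item Recent methods use pretrained models with general patterns \citep{chenetal,zhao,xu}. They give valid inference with tractable families of corrections, which need not contain \eqref{eq:optg}. The closest to our setting is that of Xu, Testa, Lei and Roeder \citep{xu}, who approximate the optimal estimating equation using predictive or generative models.
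\end{itemize}

\subsection{Efficiency Under a Sampling Budget}\label{sec:budget}

An \emph{imputer} $Q$ is a family of kernels $Q_S(\cdot\mid z_S)$, one for every mask $S\subseteq\{1,\dots,d\}$. A \emph{call} submits any mask and any value $z_S$, and returns an independent completion drawn from $Q_S(\cdot\mid z_S)$. The imputer is \emph{$\eta$-accurate} if, for all $S$ and $P$-almost all $z_S$, this kernel has density at most $1+\eta$ with respect to $P(\cdot\mid z_S)$. It is \emph{exact} if $\eta=0$.

Let $B\ge2$ be an integer. A \emph{procedure with budget $B$} knows the design and $f$, sees the data, and makes at most $nB$ calls. It may choose its calls adaptively, spread them unevenly over the records, and use unlimited computation. Define $\eff_B$ by
\begin{equation}\label{eq:eff}
\frac1{\eff_B}=\sup_{f}\ \lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{(P,Q)}\ \frac{n\,\E(\hat\theta-\theta(P))^2}{V(P)}.
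\end{equation}
The first supremum is over sample spaces and functions $f$, the infimum is over procedures with budget $B$, and the last supremum is over $\eta$-accurate pairs.

Because $n\to\infty$ before $\eta\to0$, the error of the model exceeds the sampling error, and a procedure cannot simply report the model's value of $\theta$. The supremum over $P$ includes laws too complex to learn from $n$ records, as is the case for text and images. This formulation is in the spirit of the structure-agnostic framework of \citep{bkw}, with sampling access in place of a known pilot estimate. Our lower bounds on the risk hold for every $\eta>0$, and with $\liminf$ in place of $\limsup$.

\section{Our Method: Iterated PPI}\label{sec:method}

\subsection{Optimal Imputed Losses}

A product $\Pi_{S_1}\cdots\Pi_{S_k}f$ has an unbiased estimate that costs $k$ calls to an exact imputer. Keep the variables in $S_1$ and impute the others, repeat with $S_2,\dots,S_k$, and evaluate $f$. We therefore seek an expansion of $M^{-1}$ in such products with small coefficients.

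Partition $\mathcal S$ into $L$ chains with total frequencies $p_1,\dots,p_L$. If chain $j$ is $S_1\supset S_2\supset\cdots$, set
\[
T_j=\sum_i\Big(\frac{p}{p+p_{S_1}+\dots+p_{S_{i-1}}}-\frac{p}{p+p_{S_1}+\dots+p_{S_i}}\Big)\Pi_{S_i}.
\]
Also set
\[
\Lambda=\sum_{j=1}^L\frac{p_j}{p+2p_j}.
\]

\begin{theorem}\label{thm:series}
If $\Lambda<1$, then
\begin{equation}\label{eq:series}
M^{-1}=\frac1p\sum_{k\ge0}(-1)^k\sum_{\substack{j_1,\dots,j_k\\ j_i\ne j_{i+1}}}T_{j_1}\cdots T_{j_k},
\end{equation}
the coefficients of the products of projections in this series are absolutely summable, and $1/\eff_B\le1+O(1/B)$. The condition holds whenever $p\ge1/2$ or $L\le2$. For $L\le2$,
\[
1/\eff_B\le1+432\,p^{-7}B^{-1}.
\]
\end{theorem}

By Dilworth's theorem, one can take $L\le2$ exactly when no three patterns are pairwise incomparable. We have not optimized the power of $p$.

\begin{example}[Predicted covariates]
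In the design left open in \citep{jlz}, the outcome $Y$ and a covariate $X_2$ can each be missing. The other covariates and the predictions $(\hat X_2,\hat Y)$ are always available, and we let every imputed loss use them. Write $10$ and $01$ for the patterns with one missing variable, and $00$ for the pattern with both missing. The chains $\{10\supset00\}$ and $\{01\}$ give
\[
T_1=\frac{p_{10}}{p+p_{10}}\Pi_{10}+\frac{p\,p_{00}}{(p+p_{10})(p+p_{10}+p_{00})}\Pi_{00},
\qquad T_2=\frac{p_{01}}{p+p_{01}}\Pi_{01}.
\]
The three optimal imputed losses can be taken to be
\[
g^{(S)}_\theta=\frac{p_S}{p}\,\theta^\top\,\Pi_S(I-T_2)\sum_{k\ge0}(T_1T_2)^k(I-T_1)\nabla\ell_{\theta^\star}.
\]
\end{example}

\subsection{Iterated PPI: An Implementation for Every Design}

When $\Lambda>1$, the absolute sum of the coefficients in \eqref{eq:series} diverges. We must then balance approximation error against Monte Carlo error. Algorithm~\ref{alg} does this by using every step of a mask-and-impute path as a surrogate and estimating the weights from the data. The linear imputed loss in its last step comes from \citep{jlz}, and the tuning follows \citep{chenchen,ppipp}.

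\begin{algorithm}[t]
\textbf{Step 1:} From each record $Z^{(0)}$, run $m$ independent paths of length $J$, where $mJ\le B$ and $Z^{(k)}\sim Q_{S_k}(\cdot\mid Z^{(k-1)}_{S_k})$. For an incomplete record, $S_1$ is its own pattern. For a complete record, each path draws $S_1=S$ with probability $p_S/(1-p)$. Later masks follow one of two rules:

\quad (a) independent draws with probabilities $p_S/(1-p)$;

\quad (b) in a balanced design, a uniform draw among the patterns other than the previous mask.

\textbf{Step 2:} Compute $\hat\theta_0=\argmin_\theta\hat\E_0\ell_\theta$. For each record, let $A$ stack the averages over its paths of $\nabla\ell_{\hat\theta_0}(Z^{(k)})$, $k=1,\dots,J$.

\textbf{Step 3:} Compute $\Delta=\hat\E_0A-\sum_S\frac{p_S}{1-p}\hat\E_SA$ and $\hat\Gamma=\widehat\Cov_0(\nabla\ell_{\hat\theta_0},A)\,\hat\Omega^{-1}$, where $\hat\Omega=\widehat\Cov_0(A)+r\sum_S\frac{p_S}{1-p}\widehat\Cov_S(A)$.

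\textbf{Step 4:} Return $\hat\theta=\argmin_\theta\{\hat\E_0\ell_\theta-\theta^\top\hat\Gamma\Delta\}$.
\caption{Iterated Prediction-Powered Inference}\label{alg}
\end{algorithm}

For a mean there is also a version with fixed weights. Given a polynomial $q(s)=\sum_{k<J}q_ks^k$, let $G$ be the average of $\sum_kq_kf(Z^{(k+1)})$ over the paths of a record, and put
\begin{equation}\label{eq:fixed}
\hat\theta=\hat\E_0f-(1-p)\hat\E_0G+\sum_Sp_S\hat\E_SG.
\end{equation}
This estimator is unbiased for every imputer under which $G$ is integrable.

\begin{theorem}\label{thm:upper}
Let $\kappa=0$ for an arbitrary design, or let $\kappa=1/(L-1)$ for a balanced design with $L\ge3$ patterns. Suppose that $1-\kappa-2p\ge\gamma>0$, and put
\[
\alpha=\frac4\pi\arcsin\sqrt{\frac p{1-\kappa}}.
\]
There is a constant $C$, depending only on $\gamma$, such that for all $B$,
\begin{equation}\label{eq:upper}
\eff_B\ \ge\ \tanh^2\Big(\frac\alpha2\log_+\frac{B}{C\log^4B}\Big).
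\end{equation}
The bound is attained by \eqref{eq:fixed} with $J=O(\log^2B)$ and weights that depend only on $(p,\kappa,\gamma,B)$. Rule (a) is used if $\kappa=0$, and rule (b) otherwise.
\end{theorem}

Here $\log_+=\max(\log,0)$. The guarantee involves no smoothness condition and does not depend on the dimension. For $\kappa=0$, it does not depend on the number of patterns either.

\begin{remark}
The choice of weights matters. Successive approximation uses $\sum_{i<k}(I-M)^i$. Its residual has size $(1-p)^k$, while its coefficients in powers of $K$ have total size about $\{2(1-p)\}^k$. Balancing the two terms in \eqref{eq:tradeoff} below gives the exponent $\log_2\frac1{1-p}$, which is of order $p$ rather than $\sqrt p$.
\end{remark}

The tuned algorithm inherits the guarantee without computing these weights.

\begin{proposition}\label{prop:M}
Let $\ell_\theta$ be convex. Near $\theta^\star$, let it be twice continuously differentiable, with first and second derivatives bounded uniformly in $(\theta,z)$. Fix $m$, $J$ and any imputer. Let $\Gamma$ and $\Omega$ be the population versions of $\hat\Gamma$ and $\hat\Omega$ at $\theta^\star$, and assume that $\Omega$ and $H=\E\nabla^2\ell_{\theta^\star}$ are invertible. Then the output of Algorithm~\ref{alg} satisfies $\sqrt n(\hat\theta-\theta^\star)\xrightarrow{d}\N(0,\Sigma)$, where
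\[
\Sigma=\frac1pH^{-1}\big(\Cov(\nabla\ell_{\theta^\star})-\Gamma\Omega\Gamma^\top\big)H^{-1},
\]
and the plug-in estimate of $\Sigma$ is consistent. If the imputer is exact and the paths are chosen as in Theorem~\ref{thm:upper}, every linear contrast has relative efficiency at least the right side of \eqref{eq:upper}.
\end{proposition}

Thus the method keeps the main properties of RePPI. The objective is convex, the intervals are asymptotically valid for any model, and the asymptotic variance never exceeds that of the complete-case estimator.

\section{Why Are Three Patterns Harder Than Two? A Stylized Model and Lower Bounds}\label{sec:lower}

Algorithm~\ref{alg} uses the imputer in a restricted way. Another procedure could branch from promising imputations, use other masks, or process the output nonlinearly. We now show that none of this changes the answer.

\subsection{Stylized Model}

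Let a complete record consist of an outcome $Y$ and $L$ modalities $W_1,\dots,W_L$. Pattern $j$ shows only $W_j$, and the target is $\E Y$. Each record has a latent vector $\xi\sim\N(0,I)$, and
\[
Y=\ip v\xi+\tau\eps,\qquad \eps\sim\N(0,1).
\]
Modality $j$ encodes $\bP_j\xi$, where $\bP_j$ is an orthogonal projection. The imputer can read this encoding, but the analyst cannot. Put
\[
\bM=pI+\sum_jp_j\bP_j,\qquad \bR=I-p\bM^{-1},\qquad V_0=\ip v{\bM^{-1}v}+\tau^2/p.
\]

\begin{proposition}\label{prop:gauss}
Consider an antichain design with frequencies $p_1,\dots,p_L$. Let $\bP_1,\dots,\bP_L$ be orthogonal projections on a Euclidean space, and let $\tau,\delta>0$. Suppose that vectors $u,v$ satisfy
\[
|\ip v{\bP_{j_k}\cdots\bP_{j_1}u}|\le\delta\qquad\text{for all }k\ge1\text{ and all }j_1,\dots,j_k.
\]
Then
\begin{equation}\label{eq:gauss}
\frac1{\eff_B}\ \ge\ 1+\frac{\ip v{\bR u}^2}{V_0\,\{p\ip u{\bR u}+B\delta^2/\tau^2\}}.
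\end{equation}
\end{proposition}

The hypothesis says that moving a record in the direction $u$ has little effect on any imputed outcome, whatever sequence of masks is used. The numerator measures the effect of the same move on the optimal correction. With two patterns, \eqref{eq:series} forces $\ip v{\bR u}=O(\delta)$. With three patterns, this quantity can be of order $\delta^\alpha$.

\subsection{Balanced Designs}

\begin{theorem}\label{thm:lower}
Consider any balanced antichain design with $L\ge3$ patterns. Let $\kappa=1/(L-1)$, and let $\gamma$ and $\alpha$ be as in Theorem~\ref{thm:upper}. There is a constant $C$, depending only on $\gamma$, such that for all $B$,
\begin{equation}\label{eq:lower}
\eff_B\ \le\ \tanh^2\Big(\frac\alpha2\log\frac{CB\log^2(B/p)}{p^2}\Big).
\end{equation}
\end{theorem}

Theorems~\ref{thm:upper} and \ref{thm:lower} together give \eqref{eq:headline}, with a constant that depends only on $\gamma$.

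\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] For a fixed design as in Theorem~\ref{thm:lower}, $1-\eff_B=B^{-\alpha+o(1)}$ as $B\to\infty$.
\item[(ii)] For $p<1/2$, the infimum of $\eff_B$ over all designs with complete fraction $p$ satisfies both \eqref{eq:upper} and \eqref{eq:lower} with $\alpha=\frac4\pi\arcsin\sqrt p$.
\item[(iii)] Along designs as in Theorem~\ref{thm:lower}, if $p\to0$ and $\sqrt{p/(1-\kappa)}\,\log B\to\lambda\in[0,\infty]$, then
\[
\eff_B\to\tanh^2(2\lambda/\pi).
\]
\end{enumerate}
\end{corollary}

For example, take $B=\lceil p^{-8}\rceil$ and let $p\to0$. With two chains of patterns, the efficiency tends to one. With three balanced incomparable patterns it tends to zero, as it does for every budget polynomial in $1/p$.

\subsection{Unbalanced Designs}

For antichains, the condition in Theorem~\ref{thm:series} is the exact threshold for the $1/B$ rate.

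\begin{theorem}\label{thm:threshold}
Fix an antichain design with frequencies $p_1,\dots,p_L$. If $\Lambda<1$, then $1-\eff_B\asymp1/B$. If $\Lambda>1$, then $1-\eff_B\ge cB^{-\alpha'}$ for some $c>0$, where
\[
\alpha'=\frac4\pi\arctan\sqrt{\frac{z-\kappa}{1-\kappa z}}<1,\qquad\kappa=\frac1{L-1},
\]
and $z\in(\kappa,1)$ is the solution of $\sum_jzp_j/\{p+(1+z)p_j\}=1$.
\end{theorem}

\section{Conclusion}

Repeated masking and imputation turns a generative model into surrogates that approach the semiparametric bound for every missingness design. We determined the optimal speed of this approach for balanced antichains and in the worst case over designs. In the sampling model, the difficulty of non-monotone data is therefore intrinsic. It appears only when there are three incomparable patterns and complete records are in the minority. This is relevant to study design, since an investigator who keeps $\Lambda$ below one avoids it.

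Several questions remain. We have not determined the exact exponent for unbalanced designs or the rate at $\Lambda=1$. The lower bounds are worst-case statements about sampling access. They do not exclude faster methods when exact conditional means are available, or when the regressions can be learned from the data. Finally, our results assume that all datasets come from one population, and we have not evaluated the method empirically.

\appendix

\section{Relationship with Broader Literature}

\noindent\textbf{Alternating projections and Gibbs sampling.} For two projections, \eqref{eq:series} is a form of the classical alternating projection series \citep{bkrw}. The general series is an operator version of the generating function for words with no two equal adjacent letters \citep{fs}. The paths in Algorithm~\ref{alg} are block Gibbs samplers, as in data augmentation \citep{tw}. Our results require no mixing assumption.

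\medskip\noindent\textbf{Complexity of linear equations.} If a matrix with condition number $1/p$ can be applied exactly, Chebyshev iteration inverts it in about $p^{-1/2}$ steps, and this is optimal \citep{nem}. An imputer supplies only a noisy value of $\Pi_Sh$ at one point. The size of the polynomial's coefficients then matters as well as its degree.

\medskip\noindent\textbf{Analytic continuation and population recovery.} Harmonic measure governs the stability of analytic continuation \citep{trefethen}. The combination of linear programming duality with complex analysis was developed for population recovery \citep{ms,psw}, where there is also a transition at erasure probability $1/2$. We use the same strategy for a different extremal problem. Lemma~\ref{lem:strip} is a strip version of a classical inequality for functions of exponential type \citep{ds}.

\medskip\noindent\textbf{Query lower bounds.} Giving random names to the vertices of a locally tree-like graph is a standard device in property testing \citep{gr}. We use it to construct variables that only the imputer can read.

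\section{Proofs from Section \ref{sec:method}}

\subsection{A Variance Bound}

We allow $G$ in \eqref{eq:fixed} to be any fixed linear combination of values of $f$ along independent paths, using at most $B$ calls per record. Each path starts as in Step 1, and the law of its later masks depends only on its first mask.

The law of a path from a complete record is the mixture, with weights $p_S/(1-p)$, of the laws of paths from incomplete records. Hence \eqref{eq:fixed} is unbiased. Adding a constant to $f$ adds the same constant to \eqref{eq:fixed}. In the proofs of Theorems~\ref{thm:series} and \ref{thm:upper} we may therefore assume that $\theta(P)=0$, so that $\|f\|^2\le V(P)$.

\begin{lemma}\label{lem:var}
Suppose that, under the exact imputer, $\E[G\mid Z_S]=\Pi_S\tilde h$ on every pattern $S$, and $\E\Var(G\mid\text{record})\le\sigma^2$ on every dataset. Put $\phi=\tilde h-M^{-1}f$. Then, for every $\eta$-accurate imputer,
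\[
n\Var(\hat\theta)\le(1+o(1))(1+\eta)^B\Big\{V(P)+\frac{\ip\phi{KM\phi}+\sigma^2}r\Big\},
\]
where the $o(1)$ term depends only on the sample sizes.
\end{lemma}

\begin{proof}
The joint law of a record and its imputations has density at most $(1+\eta)^B$ with respect to its law under the exact imputer. Bounding variances by second moments, it suffices to bound
\[
\frac1p\E_0(f-(1-p)G)^2+\sum_Sp_S\E_SG^2
\]
under the exact imputer. The conditional variances contribute at most $\{(1-p)^2/p+1-p\}\sigma^2=\sigma^2/r$. On complete records, $\E[G\mid Z]=K\tilde h$. With $h=M^{-1}f$ we have $f-(1-p)Kh=ph$, so the conditional means contribute
\[
\frac1p\|ph-(1-p)K\phi\|^2+(1-p)\ip{h+\phi}{K(h+\phi)}=\ip h{Mh}+\frac1r\ip\phi{KM\phi}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:series}}

Let $M_j$ be the sum of $p_S\Pi_S$ over chain $j$. These projections are nested, so they can be diagonalized together, which gives $T_j=M_j(pI+M_j)^{-1}$. The coefficients of $T_j$ are nonnegative and sum to $t_j=p_j/(p+p_j)\le1-p$.

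Since $\sum_jt_j/(1+t_j)=\Lambda<1$, there is $z\in(1,2]$ with $\sum_jzt_j/(1+zt_j)\le1$. Put $b_j=1/(1+zt_j)\ge1/3$. Then
\[
\sum_izt_ib_i\le1,\qquad\sum_{i\ne j}zt_ib_i\le1-zt_jb_j=b_j.
\]
Let $a_k=\sum t_{j_1}\cdots t_{j_k}$, summed over the indices in \eqref{eq:series}. Insert the factor $3b_{j_k}\ge1$ and sum over $j_k,j_{k-1},\dots,j_1$ in turn. This gives $a_k\le3z^{-k}$, which proves absolute summability.

Let $X$ be the double sum in \eqref{eq:series}, and let $X_j$ be its part with $j_1=j$. Then $X_j=-T_j(X-X_j)$, so $X_j=-M_jX/p$. As $X=I+\sum_jX_j$, we obtain $MX=pI$. This proves \eqref{eq:series}.

Put $b=1/z$ and $m_k=\lfloor(1-b)^2Bb^k\rfloor$. For each $k$ with $m_k\ge1$, run $m_k$ paths of length $k+1$. Draw their last $k$ masks with probabilities proportional to the coefficients in the $k$th term of \eqref{eq:series}. Let $G$ be the sum over these $k$ of $(-1)^ka_k/p$ times the average value of $f$ at the ends of the paths. The cost is $\sum_k(k+1)m_k\le B$.

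Let $k_0$ be the first index with $m_{k_0}=0$. In Lemma~\ref{lem:var} we may take
\[
\sigma^2=\frac{\|f\|^2}{p^2}\sum_{k<k_0}\frac{a_k^2}{m_k}\le\frac{18\|f\|^2}{p^2(1-b)^3B},
\]
and we have
\[
\|\phi\|^2\le\frac{9b^{2k_0}\|f\|^2}{p^2(1-b)^2}\le\frac{9\|f\|^2}{p^2(1-b)^4B}.
\]
Hence $1/\eff_B\le1+27/\{p^3(1-b)^4B\}$.

If $p\ge1/2$, then $\Lambda<(1-p)/p\le1$. If $L\le2$, then $\Lambda<1$ because each term is below $1/2$. In that case $z=1+p$ is admissible, since $zt_j\le1$, and it gives $1-b\ge p/2$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

We use the following notation here and in Appendix~\ref{app:lower}:
\[
x(s)=\frac{s+\kappa}{1+\kappa},\qquad\mu(s)=p+(1-p)x(s),\qquad y(s)=\frac{s+\kappa}{1+\kappa s},\qquad\beta=\frac{\pi\alpha}4.
\]
The map $y$ is an automorphism of the unit disc and takes $[-\kappa,1]$ to $[0,1]$. The function $\mu$ vanishes at a point $s_0\in(-1,-\kappa)$, where
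\[
x(s_0)=-r,\qquad y(s_0)=-\frac p{1-\kappa-p}=-\tan^2\beta.
\]
For a power series $q$, let $\|q\|_1$ be the absolute sum of its coefficients.

Put $U=(1+\kappa)K-\kappa I$. Its spectrum lies in $[-\kappa,1]$, and $K=x(U)$, $M=\mu(U)$. Under either rule for the masks,
\[
\Pi_S\,\E[\Pi_{S_{k+1}}\mid S_k=S]=\Pi_SU.
\]
For rule (b), this follows from $\Pi_S(LK-\Pi_S)=\Pi_S(LK-I)$. By induction, a path with first mask $S$ has $\E[f(Z^{(k+1)})\mid Z_S]=\Pi_SU^kf$ under the exact imputer.

Every state of such a path has law $P$. Lemma~\ref{lem:var} therefore applies with $\tilde h=q(U)f$ and $\sigma^2=\|q\|_1^2\|f\|^2/m$. Since $\phi=-M^{-1}(1-\mu q)(U)f$, the spectral theorem gives
\begin{equation}\label{eq:tradeoff}
\frac1{\eff_B}\le1+\max_{[-\kappa,1]}\frac{x\,(1-\mu q)^2}r+\frac{\|q\|_1^2}{rm}.
\end{equation}

\begin{lemma}\label{lem:poly}
There is $C_1=C_1(\gamma)$ with the following property. Let $t\ge3$, $J\ge C_1t^2$ and $\eps=1/\sinh((t-1)\beta)$. Then some real polynomial $q$ of degree less than $J$ satisfies
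\[
\max_{[-\kappa,1]}\sqrt{x/r}\,|1-\mu q|\le\Big(1+\frac1{2t}\Big)\eps,\qquad\|q\|_1^2\le C_1rte^{\pi t/2}\eps^2.
\]
\end{lemma}

\begin{proof}
Let $R_0=1+1/(4t)$. As $\kappa\le1/2$, on $|s|\le R_0$ we have $|y|\le(R_0-\kappa)/(1-\kappa R_0)\le1+1/t$. Define
\[
\Phi(s)=\frac{\sin\big(t\artanh\sqrt{(1-1/t)y}\,\big)}{\sqrt y}\,\sqrt{\frac{1+\kappa}{1+\kappa s}}.
\]
The first factor is even in $\sqrt y$, so $\Phi$ is analytic near $|s|\le R_0$. It is real on the real axis, and $x\Phi^2$ equals the square of the sine. We record three bounds.
\begin{itemize}
\item On $[-\kappa,1]$ the argument of the sine is real, so $\sqrt x\,|\Phi|\le1$.
\item The function $\artanh$ maps the unit disc to the strip $|\Im w|<\pi/4$. On $|s|=R_0$ we also have $|x|\ge1/3$, so $|\Phi|\le\sqrt3\,e^{\pi t/4}$ there.
\item By concavity of $\arctan$,
\[
\sqrt r\,|\Phi(s_0)|=\sinh\big(t\arctan(\sqrt{1-1/t}\,\tan\beta)\big)\ge1/\eps.
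\]
\end{itemize}

Put $\rho=\Phi/\Phi(s_0)$ and $q^\infty=(1-\rho)/\mu=\sum_kq_ks^k$. The singularity at $s_0$ is removable. On $|s|=R_0$ we have $|\mu|\ge\gamma/(1+\kappa)$, and the maximum of $|\rho|$ there is at least $\rho(s_0)=1$. Hence $|q^\infty|\le6\gamma^{-1}\sqrt r\,\eps e^{\pi t/4}$ on this circle. By Parseval's identity and the Cauchy--Schwarz inequality, for every integer $i\ge0$,
\[
\sum_{k\ge i}|q_k|\le\frac{R_0^{-i}}{\sqrt{1-R_0^{-2}}}\max_{|s|=R_0}|q^\infty|\le\frac{14}\gamma\sqrt{rt}\,\eps\exp\Big(\frac{\pi t}4-\frac i{5t}\Big).
\]
Let $q$ consist of the first $J$ terms of $q^\infty$. The case $i=0$ gives the bound on $\|q\|_1$. On $[-\kappa,1]$, both $x$ and $\mu$ lie in $[0,1]$, and $\sqrt{x/r}\,|\rho|\le\eps$. The case $i=J$ shows that truncation adds at most $\eps/(2t)$ when $C_1$ is large enough.
\end{proof}

If $m\ge C_1t^2e^{\pi t/2}$, then \eqref{eq:tradeoff} and Lemma~\ref{lem:poly} give
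\[
\frac1{\eff_B}\le1+\Big(1+\frac1t\Big)^2\eps^2\le1+\frac1{\sinh^2((t-2)\beta)}=\coth^2((t-2)\beta).
\]
The second inequality holds because $\sinh(a)/a$ is increasing for $a>0$.

Take $J=\lceil C_1\log^2B\rceil$ and $m=\lfloor B/J\rfloor$, and define $t$ by $e^{\pi t/2}=B/(C_2\log^4B)$. For a large enough $C_2=C_2(\gamma)$, the conditions on $J$ and $m$ hold whenever $t\ge3$. Since $t\beta=\frac\alpha2\cdot\frac{\pi t}2$, we obtain \eqref{eq:upper} with $C=C_2e^{3\pi/2}$. If $t<3$, the right side of \eqref{eq:upper} is zero. \qed

\subsection{Proof of Proposition \ref{prop:M}}

Write $\Delta(\theta)$ for $\Delta$ computed at $\theta$ in place of $\hat\theta_0$. The mixture property of the paths gives $\E\Delta(\theta)=0$ for all $\theta$ near $\theta^\star$. By the uniform law of large numbers, the derivative of $\Delta$ tends to zero uniformly near $\theta^\star$. As $\hat\theta_0-\theta^\star=O_p(n^{-1/2})$, it follows that $\Delta(\hat\theta_0)=\Delta(\theta^\star)+o_p(n^{-1/2})$. The same law gives consistency of $\hat\Gamma$, $\hat\Omega$ and the other sample moments.

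The quadratic expansion of the convex objective in Step 4 now yields
\[
\sqrt n(\hat\theta-\theta^\star)=-H^{-1}\sqrt n\,\{\hat\E_0\nabla\ell_{\theta^\star}-\Gamma\Delta(\theta^\star)\}+o_p(1).
\]
We have $n\Cov(\Delta(\theta^\star))\to\Omega/p$ and $n\Cov(\hat\E_0\nabla\ell_{\theta^\star},\Delta(\theta^\star))\to\Gamma\Omega/p$. The central limit theorem gives the stated limit.

For a contrast $c$, put $f=c^\top H^{-1}\nabla\ell_{\theta^\star}$, so that its efficiency bound is \eqref{eq:V}. By the definition of $\Gamma$, $c^\top\Sigma c$ is the smallest limiting variance of $\sqrt n\,\{\hat\E_0f-a^\top\Delta(\theta^\star)\}$ over vectors $a$. The estimator \eqref{eq:fixed} corresponds to one such $a$, so the proof of Theorem~\ref{thm:upper} gives the last claim. \qed

\section{Proofs from Section \ref{sec:lower}}\label{app:lower}

\subsection{Proof of Proposition \ref{prop:gauss}}

We first prove the bound in an idealized experiment on trees. We then construct pairs $(P,Q)$ on which any procedure behaves as it would in that experiment. Steps 1--3 concern the design in which pattern $j$ shows only $W_j$. Put
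\[
a=\ip v{\bR u},\qquad b=p\ip u{\bR u}+\frac{B\delta^2}{\tau^2},\qquad\lambda=-\frac ab,\qquad V_1=V_0+\frac{a^2}b,
\]
\[
h=\bM^{-1}(v+p\lambda u),\qquad c_0=\frac{\tau^2}p-\lambda\ip vu.
\]
We must show that $1/\eff_B\ge V_1/V_0$.

\medskip\noindent\textbf{Step 1: the tree experiment.} Let $|\vartheta|\le n^{-1/4}$. Each data record is a root with
\[
\xi\sim\N(\vartheta h,I),\qquad Y=\ip v\xi+\vartheta c_0+\tau\eps.
\]
The target is $\E Y=\vartheta(V_0-\lambda a)=\vartheta V_1$. A \emph{$j$-child} of a node with latent vector $\xi$ has
\[
\xi'=\bP_j\xi+(I-\bP_j)\zeta,\qquad Y'=\ip v{\xi'}+\tau\eps',
\]
where $\zeta$ and $\eps'$ are fresh standard Gaussians.

The procedure makes at most $nB$ adaptive requests. Each request is for a child of an existing node, or for a new root drawn with $\vartheta=0$. A data root of pattern $j$ allows only $j$-children. The procedure sees the outcomes of the complete records and of the requested nodes.

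We give the procedure more information. Reveal all vectors $\zeta$, the latent vectors of the new roots, $\bP_j\xi$ for each record of pattern $j$, and $\xi-\vartheta\lambda u$ for each complete record. This defines an experiment that has the previous one as a marginal. After known quantities are subtracted, the observations whose laws depend on $\vartheta$ are:
\begin{itemize}
\item $\N(\vartheta(h-\lambda u),I)$ and $\N(\vartheta\tau^2/p,\tau^2)$ for each complete record;
\item $\N(\vartheta\bP_jh,\bP_j)$ for each record of pattern $j$;
\item $\N(\vartheta\lambda\ip v{\bP_{j_k}\cdots\bP_{j_1}u},\tau^2)$ for each requested descendant of a complete record.
\end{itemize}
The noises are independent, and each coefficient of $\vartheta$ is determined by earlier observations. The Fisher information is therefore at most $(1+o(1))n$ times
\[
p|h-\lambda u|^2+\sum_jp_j|\bP_jh|^2+\frac{\tau^2}p+\frac{B\lambda^2\delta^2}{\tau^2}.
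\]
The first two terms equal
\[
\ip h{v-p\lambda u}+p\lambda^2|u|^2=\ip v{\bM^{-1}v}+p\lambda^2\ip u{\bR u},
\]
so the total is $V_0+\lambda^2b=V_1$.

Take a cosine-squared prior on $[-n^{-1/4},n^{-1/4}]$, which has information $O(\sqrt n)$. The van Trees inequality \citep{gl} bounds the Bayes risk for $\vartheta$ below by the reciprocal of the sum of the prior information and the average Fisher information. Hence, uniformly over procedures,
\begin{equation}\label{eq:vt}
\sup_{|\vartheta|\le n^{-1/4}}n\,\E_\vartheta(\hat\theta-\vartheta V_1)^2\ge V_1-o(1).
\end{equation}

\noindent\textbf{Step 2: the pairs $(P,Q)$.} Fix $n$ and $\vartheta$. Partition the range of each $\bP_j$ into the dyadic cubes of side $2^{-l}$ in a centered box of side $2l$, and one outer cell.

Draw a population of $N$ independent individuals. Each has a standard Gaussian pair $(\xi,\eps)$, the outcome $Y=\ip v\xi+\tau\eps$, and $L$ independent tags that are uniform on $\{1,\dots,\lceil N^{2/3}\rceil\}$. Its \emph{$j$-class} consists of its $j$th tag and the cell of $\bP_j\xi$. Give every $j$-class an independent uniform \emph{name} in $[0,1)$, and let $W_j$ be the name of the individual's $j$-class.

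Let $Q$ be the uniform law on the $N$ records $(W_1,\dots,W_L,Y)$. The imputer samples from the conditional laws of $Q$. On an input of probability zero, it fills the missing entries with zeros. Let $P$ reweight each individual in proportion to
\[
\psi=\exp\{\vartheta(\ip h\xi+c_0\eps/\tau)\},
\]
with the exponent clipped to $[-n^{-1/8},n^{-1/8}]$. The conditional density ratios are at most $\exp(2n^{-1/8})$, so the pair is $\eta$-accurate for large $n$.

Without clipping, tilting the Gaussian law by $\psi$ gives exactly the law of a data root in Step 1. Clipping changes this law by $O(e^{-cn^{1/4}})$ in total variation and in the mean of $Y$, uniformly in $\vartheta$. Thus, as $N\to\infty$,
\begin{equation}\label{eq:thetalim}
\theta(P)=\vartheta V_1+O(e^{-cn^{1/4}})+o_p(1).
\end{equation}
In \eqref{eq:V}, take the constant to be zero, and let $g_j$ be the Gaussian cell average of $\ip{\bM^{-1}v}{\bP_j\xi}$. This is a function of $W_j$. By the law of large numbers and martingale convergence, as $N\to\infty$ and then $l\to\infty$,
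\begin{equation}\label{eq:Vlim}
V(P)\le\exp(2n^{-1/8})V_0+o_p(1).
\end{equation}

\noindent\textbf{Step 3: reduction to the tree experiment.} Generate the following finite forest in advance. Its roots are the $n$ sampled individuals and $nB$ further draws from $Q$. To depth $nB$, every node has $nB$ children of each type $j$, drawn independently from $Q$ given the node's $j$-class. A call with an empty mask is answered by an unused further root. A call with one previously seen name $W_j$ is answered by an unused $j$-child of the node where that name first appeared. These answers have the correct law. The number $F$ of nodes does not depend on $N$.

Compare the joint law of the population and the forest with a \emph{planted} law. In the planted law, the forest is generated first, with the sampling law of an individual in place of $Q$ and its $\psi$-tilt in place of $P$. Its nodes are put at $F$ distinct random positions in the population. The other individuals are drawn independently.

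For a non-root node $i$, let $\nu_i$ be the probability of the class on which it was conditioned, and let $N_i$ be the number of individuals in that class. On configurations with distinct positions, the density of the actual law with respect to the planted law is
\[
\frac{N(N-1)\cdots(N-F+1)}{N^F}\,\Big(\frac{N\,\E\psi}{\sum_{k\le N}\psi_k}\Big)^{n}\prod_{i\text{ non-root}}\frac{N\nu_i}{N_i}.
\]
For fixed $l$, each $N\nu_i$ is at least a constant times $N^{1/3}$. The density therefore tends to one in planted probability, and the total variation distance between the two laws tends to zero.

Under the planted law, two further events have probability tending to one.
\begin{itemize}
\item Two nodes share a $j$-name only if they are joined by a path of $j$-edges. An accidental match of tags has probability $O(N^{-2/3})$.
\item No individual outside the forest carries two names that occur in the forest. The expected number of such individuals is $O(N\cdot N^{-4/3})$.
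\end{itemize}
On these events, a node that has not been shown in full carries at most one name that has been seen.

Now consider a simulator that has access only to the tree experiment. It invents independent uniform names and answers the two kinds of call above by requesting nodes. For any other call, it returns the fully shown record that matches the input if there is one, and the zero completion otherwise.

Run this simulator on the planted forest. Unseen names and unseen outcomes have continuous conditional laws, so almost surely the procedure submits none of them. On the two events above, the simulator's answers therefore agree with those of the imputer.

Finally, let $l\to\infty$. The cells containing the projections of the finitely many latent vectors shrink to points in probability. The planted forest can thus be coupled with the forest of Step 1, with clipped roots, so that the latent vectors converge in probability. Each non-root outcome has independent $\N(0,\tau^2)$ noise, so the joint law of all outcomes converges in total variation.

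Suppose that a procedure has $n\E(\hat\theta-\theta(P))^2\le\varrho V(P)$ for all $\eta$-accurate pairs. Clip its output to $[-1,1]$, which does not increase the loss when $|\theta(P)|\le1$. Combining it with the simulator gives a procedure for the tree experiment that does not depend on $N$, $l$ or $\vartheta$. By the preceding limits, \eqref{eq:thetalim} and \eqref{eq:Vlim}, for large $n$ it satisfies
\[
n\,\E_\vartheta(\hat\theta-\vartheta V_1)^2\le\varrho\exp(2n^{-1/8})V_0+O(n^2e^{-cn^{1/4}})
\]
for every $|\vartheta|\le n^{-1/4}$. Comparison with \eqref{eq:vt} gives $\varrho\ge V_1/V_0-o(1)$.

\medskip\noindent\textbf{Step 4: general antichains.} Let $S_1,\dots,S_L$ be the patterns. Split $W_j$ into shares in $[0,1)$ that are uniform subject to summing to $W_j$ modulo one, and store one share in each variable of $S_j$. Map $Y$ bijectively onto $(0,1)$, and split it in the same way among all $d$ variables. Let $f$ be the function that recovers $Y$.

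A set $S$ of variables reveals the $W_j$ with $S_j\subseteq S$. It reveals $Y$ only if it contains all variables, and its remaining content is independent noise. Since the patterns form an antichain, $S_j$ reveals only $W_j$. The data in this model can therefore be simulated from the data in Step 2, and each call can be simulated with one call. The density ratios are unchanged, and $V(P)$ does not increase, by \eqref{eq:V}. The bound carries over. \qed

\subsection{Equiangular Projections and Duality}

Let $L\ge3$ and $\kappa=1/(L-1)$. For $s\in(-\kappa,1)$, the $L\times L$ matrix $\mathbf G=(1-s)I+s\mathbf 1\mathbf 1^\top$ is positive definite. The columns $e_j$ of $\mathbf G^{1/2}$ are unit vectors with pairwise inner products $s$. Put $\bP_j(s)=e_je_j^\top$ and $\bo=\mathbf 1/\sqrt L$.

The vector $\bo$ is an eigenvector of $\mathbf G$ with eigenvalue $Lx(s)$, so $\ip\bo{e_j}=\sqrt{x(s)}$. If consecutive indices are distinct, then
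\begin{equation}\label{eq:words}
\ip\bo{\bP_{j_k}(s)\cdots\bP_{j_1}(s)\bo}=x(s)s^{k-1}.
\end{equation}
Any other product reduces to one of this form, because the projections are idempotent. Let $\bR(s)$ be the matrix $\bR$ for these projections, and put $\Psi(s)=\ip\bo{\bR(s)\bo}$.

Let $\nu$ be a finitely supported signed measure on $(-\kappa,1)$. Form the direct sum of these projections over its support. Take $v=\bigoplus_sv_s\bo$ and $u=\bigoplus_su_s\bo$ with $u_sv_s=\nu(\{s\})$. Then
\begin{equation}\label{eq:sum}
\ip v{\bR u}=\int\Psi\,d\nu.
\end{equation}
By \eqref{eq:words}, the hypothesis of Proposition~\ref{prop:gauss} holds if $|\int xs^k\,d\nu|\le\delta$ for all $k\ge0$. The next lemma produces such measures.

\begin{lemma}\label{lem:dual}
Let $\omega$ be a positive function on $(-\kappa,1)$, and let $\delta,\eps_0>0$. Suppose that every real power series $F$ with $\|F\|_1<\infty$ satisfies
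\[
\sup_{(-\kappa,1)}\frac{|\Psi-xF|}\omega+\delta\|F\|_1>\eps_0.
\]
Then some finitely supported signed measure $\nu$ on $(-\kappa,1)$ satisfies
\[
\int\omega\,d|\nu|\le1,\qquad\sup_{k\ge0}\Big|\int xs^k\,d\nu\Big|\le\delta,\qquad\int\Psi\,d\nu\ge\eps_0.
\]
\end{lemma}

\begin{proof}
For a finite set $E\subset(-\kappa,1)$, consider the series $F$ with $\max_E|\Psi-xF|/\omega+\delta\|F\|_1\le\eps_0$. They form a weak-$*$ compact subset of $\ell^1$, because evaluation at a point with $|s|<1$ is weak-$*$ continuous. These sets decrease as $E$ grows, and their intersection is empty. Hence one of them is empty.

For that $E$, define a seminorm on $\R^E$ by
\[
\|g\|_*=\inf_F\Big\{\max_E\frac{|g-xF|}\omega+\delta\|F\|_1\Big\}.
\]
Then $\|\Psi\|_*\ge\eps_0$. By the Hahn--Banach theorem, there is $\nu$ supported on $E$ with $\int\Psi\,d\nu=\|\Psi\|_*$ and $|\int g\,d\nu|\le\|g\|_*$ for all $g$. The other two claims follow from $\|g\|_*\le\max_E|g|/\omega$ and $\|xs^k\|_*\le\delta$.
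\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{lemma}\label{lem:strip}
Let $g$ be odd and analytic on the strip $|\Im w|<\pi/4$. Suppose that $|g|\le\bar g$ on the strip and $|g|\le\eps$ on the real line. For $0<\beta<\pi/4$ and $t\ge1$,
\[
|g(i\beta)|\le\sinh(t\beta)\,\{\eps+C_0\,\bar g\,e^{-\pi t/4}\},\qquad C_0=\frac4{\pi/4-\beta}.
\]
\end{lemma}

\begin{proof}
Fix $b\in(\beta,\pi/4)$. Integrate $g(w)/\{(w^2+\beta^2)\cos(tw)\}$ around the rectangle $|\Re w|\le k\pi/t$, $|\Im w|\le b$, and let the integer $k$ tend to infinity. The vertical sides contribute nothing in the limit, since $|\cos(tw)|\ge1$ there. On the horizontal sides, $|\cos(tw)|\ge\sinh(tb)$ and $|w^2+\beta^2|\ge(\Re w)^2+(b-\beta)^2$. The sum of all residues is therefore at most $\bar g/\{(b-\beta)\sinh(tb)\}$ in absolute value.

As $g$ is odd, the residues at $\pm i\beta$ sum to $g(i\beta)/\{i\beta\cosh(t\beta)\}$. The other poles are $w_k=(k+\frac12)\pi/t$. Their residues have total absolute value at most
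\[
\frac\eps t\sum_{k\in\mathbb Z}\frac1{w_k^2+\beta^2}=\frac{\eps\tanh(t\beta)}\beta.
\]
Letting $b\uparrow\pi/4$ gives
\[
|g(i\beta)|\le\eps\sinh(t\beta)+\frac{\beta\cosh(t\beta)\,\bar g}{(\pi/4-\beta)\sinh(\pi t/4)}.
\]
To finish, use $\beta\coth(t\beta)\le\beta\coth\beta\le4/3$ and $\sinh(\pi t/4)\ge e^{\pi t/4}/3$.
\end{proof}

We now prove the theorem. Since $\cos2\beta=(1-\kappa-2p)/(1-\kappa)\ge\gamma$, we have $C_0\le8/\gamma$. Choose $t\ge1$ such that
\begin{equation}\label{eq:t}
e^{\pi t/2}\ge8C_0^2t^2B/p^2,
\end{equation}
and set
\[
\delta=\frac{2C_0e^{-\pi t/4}}{\sqrt{p(1-p)}},\qquad\tau^2=\frac pt.
\]
As $p<1/2$, these choices give $C_0e^{-\pi t/4}\le1/t$ and $B\delta^2/\tau^2\le1/t$.

In a balanced design, $\bo$ is an eigenvector of the matrix $\bM$ in block $s$, with eigenvalue $\mu(s)$. Hence $\Psi=(1-p)x/\mu$. Take $\omega=\sqrt{p(1-p)x}/\mu$. Given a series $F$, write $F=(1-p)q$, and put
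\[
\eps=\sup_{(-\kappa,1)}\frac{|\Psi-xF|}\omega=\sup_{(-\kappa,1)}\sqrt{x/r}\,|1-\mu q|.
\]
Letting $s\uparrow1$ shows that $1\le\|q\|_1+\sqrt r\,\eps$.

For $w$ in the strip, define $s$ in the unit disc by $y(s)=\tanh^2w$. Then $x(s)=\chi(w)^2$, where
\[
\chi(w)=\tanh w\,\sqrt{\frac{1-\kappa}{1-\kappa\tanh^2w}}
\]
is odd and analytic. Consider the odd analytic function
\[
g(w)=\chi(w)\{1-\mu(s)q(s)\}/\sqrt r.
\]
It is bounded by $\eps$ on the real line. Since $|x|\le1$ and $|\mu|\le1$ on the disc, it is bounded on the strip by $(1+\|q\|_1)/\sqrt r\le\eps+2\|q\|_1/\sqrt r$. The point $w=i\beta$ corresponds to $s_0$, so $|g(i\beta)|=1$. Lemma~\ref{lem:strip} gives
\[
1\le\sinh(t\beta)\Big\{\Big(1+\frac1t\Big)\eps+\delta\|F\|_1\Big\}<\sinh((t+1)\beta)\,\{\eps+\delta\|F\|_1\}.
\]
Lemma~\ref{lem:dual} therefore applies with $\eps_0=1/\sinh((t+1)\beta)$.

For the resulting measure, take $v_s=\{\mu(s)\omega(s)|\nu(\{s\})|\}^{1/2}$ and $u_s=\nu(\{s\})/v_s$. Then
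\[
\ip v{\bM^{-1}v}=p\ip u{\bR u}=\int\omega\,d|\nu|\le1.
\]
Both factors in the denominator of \eqref{eq:gauss} are thus at most $1+1/t$. By \eqref{eq:sum},
\[
\frac1{\eff_B}\ge1+\frac1{(1+1/t)^2\sinh^2((t+1)\beta)}\ge1+\frac1{\sinh^2((t+3)\beta)}=\coth^2((t+3)\beta).
\]
Finally, \eqref{eq:t} holds when $e^{\pi t/2}=C_3B\log^2(B/p)/p^2$, for a large enough $C_3=C_3(\gamma)$. This gives \eqref{eq:lower} with $C=C_3e^{3\pi/2}$. \qed

\subsection{Proof of Corollary \ref{cor}}

Part (i) follows from \eqref{eq:upper}, \eqref{eq:lower} and $1-\tanh^2a\sim4e^{-2a}$. For part (ii), use Theorem~\ref{thm:upper} with $\kappa=0$, and let $L\to\infty$ in Theorem~\ref{thm:lower} with $\gamma=(1-2p)/2$. For part (iii), we have $\frac\alpha2\log B\to2\lambda/\pi$ and $\alpha\log(1/p)\to0$. The term $\alpha\log\log B$ tends to zero if $\lambda<\infty$, and is negligible relative to $\alpha\log B$ otherwise. \qed

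\subsection{Proof of Theorem \ref{thm:threshold}}

Apply Proposition~\ref{prop:gauss} in dimension one, with $\bP_j=u=v=\tau=\delta=1$. Then $\bR=1-p$, so $1-\eff_B\ge c/B$ for every antichain design. Together with Theorem~\ref{thm:series}, this proves the first claim.

Suppose that $\Lambda>1$, which forces $L\ge3$. Put $d_j(s)=p+(1-s)p_j$, and define
\[
A_0(s)=\frac1L\sum_j\frac1{d_j(s)},\qquad D(s)=1+s\sum_j\frac{p_j}{d_j(s)}.
\]
In block $s$, we have $\mathbf G^{1/2}\bM\mathbf G^{-1/2}=\mathrm{diag}(d_j)+s\mathbf 1(p_1,\dots,p_L)$. The inverse of this matrix sends $\mathbf 1$ to the vector with entries $1/(d_jD)$. Since $\bo$ is an eigenvector of $\mathbf G$, it follows that $\Psi=1-pA_0/D$.

On the closed unit disc, $\Re d_j\ge p$, so $A_0$ and $D$ are analytic there and bounded by $1/p$. The function $D$ is increasing on $[-1,0]$, with
\[
D(-1)=1-\Lambda<0,\qquad D(-\kappa)>1-\frac{\kappa L}{1+\kappa}=0.
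\]
Its zero in this interval is the point $-z$ of the theorem. Moreover, $A_0(-z)\ge1/2$.

Given a series $F$, put $\eps=\sup_{(-\kappa,1)}|\Psi-xF|$. The analytic function $g=D-pA_0-DxF$ is bounded by $\eps/p$ on the slit $[-\kappa,1)$ and by $(2+\|F\|_1)/p$ on the disc. It satisfies $|g(-z)|\ge p/2$.

The map $s\mapsto\artanh\sqrt{y(s)}$, with $\Im\sqrt y>0$, takes the slit disc conformally onto the strip $0<\Im w<\pi/4$. The slit corresponds to the lower edge, and $-z$ is mapped to $i\pi\alpha'/4$. For a bounded analytic function on a strip, the logarithm of the supremum of its modulus on a horizontal line is convex in the height (the three-lines theorem, \citep{ransford}). Hence, for any $\delta>0$,
\[
\frac{p^2}2\le\eps^{1-\alpha'}(2+\|F\|_1)^{\alpha'}\le\delta^{-\alpha'}\{\eps+\delta\|F\|_1+2\delta\}.
\]
Take $\delta=B^{-1/2}$. Since $\alpha'<1$, for large $B$ Lemma~\ref{lem:dual} applies with $\omega=1$ and $\eps_0=p^2\delta^{\alpha'}/4$.

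Choose $|u_s|=|v_s|=|\nu(\{s\})|^{1/2}$ and $\tau=1$. Then $V_0\le2/p$ and $p\ip u{\bR u}+B\delta^2\le2$. Proposition~\ref{prop:gauss} gives
\[
1/\eff_B\ge1+p^5B^{-\alpha'}/64
\]
for large $B$. The finitely many remaining values of $B$ are covered by the bound $1-\eff_B\ge c/B$, after decreasing the constant. \qed

\end{document}
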